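# Short proofs of the dimension and a family of facets of a Traveling Deliveryman polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méndez-Díaz, Zabala and Lucena modeled the Traveling Deliveryman Problem with precedence and flow variables. They found the dimension and a minimal equation system of the associated polytope, and showed that the inequalities $f_{ij}^k\le f_{ij}^j$, for distinct customers $i,j,k$, define facets. Their proofs consist of long case analyses. We give short, self-contained proofs of both results for every number $n\ge 3$ of customers. The first follows by moving one customer from the start of a path to its end. The second follows from a single counting identity for the rearrangements of four blocks.

*Keywords:* Traveling deliveryman problem; Integer programming; Polyhedral combinatorics

## 1. Introduction

In the Traveling Deliveryman Problem (TDP), a vehicle leaves a depot and visits $n$ customers, in an order chosen to minimize their total waiting time. The problem, also called the Minimum Latency Problem, models delivery and scheduling tasks in which the customers' time matters more than the server's.

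Méndez-Díaz, Zabala and Lucena [7] proposed a formulation of TDP that combines linear ordering variables with one flow for each customer. Friggstad, Salavatipour and Svitkina [4] later used these variables in an approximation algorithm for directed latency. Polyhedral results for the position-dependent Traveling Salesman Problem, which contains TDP, appear in Abeledo et al. [1] and Miranda-Bront et al. [8]. Soulignac [10] gives a recent account of exact algorithms.

Two main results are proved in [7] about the convex hull $\mathcal{CR}$ of the feasible solutions. Proposition 1 there gives its dimension and a minimal equation system. Proposition 2 states that the so-called Family 1 inequalities define facets. Both are proved by deriving relations among the coefficients of an unknown equation, one case at a time. Together, the two proofs list about 150 path patterns and 26 vectors of multipliers. We know of no other proof of either result. The further facets in Propositions 3–6 of [7] are announced there without proofs, and we do not treat them.

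Here both results are proved for all $n\ge3$, with no tables of paths or multipliers and no appeal to results on other polytopes. The restriction on $n$ is not stated in [7], but it is needed. For $n=2$ the polytope is a segment while the dimension formula gives $0$, and Family 1 is empty for $n<3$.

Several ingredients are known.

- As in [7], we follow the standard indirect method, which identifies all equations satisfied by a polytope or a face.
- Our first proof compares the paths obtained by opening a Hamiltonian cycle at different arcs. This is a familiar device for cost matrices under which all tours, or all Hamiltonian paths, have the same cost; see [3,5,6] for that subject. Queyranne and Wang [9] study tour polytopes by passing to paths.
- Our second proof links the vertices outside a face through affine dependencies, as is done, for instance, in [2]. Combinations of paths that differ in the order of four customers already occur in [7].

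The simplification comes from two observations. Moving a customer between the two ends of a path isolates the flow of that customer. Also, one symmetric identity (Lemma 1) supplies all the dependencies needed for the facet proof.

Section 2 recalls the formulation, Section 3 contains the two proofs, and Section 4 offers some closing remarks.

## 2. The formulation

Let $N=\{1,\dots,n\}$, with $n\ge3$, be the set of customers, and let $0$ be the depot. Letters used as indices always range over $N$. The formulation of [7] has binary variables $x_{ij}$ for $i\ne j$, variables $f_{0i}^i\in[0,1]$, and variables $f_{ij}^k\in[0,1]$ for $i\ne j,k$, where $k=j$ is allowed. This makes $n(n^2-n+1)$ variables. The objective function plays no role here. The constraints are

$$x_{ij}+x_{ji}=1 \qquad i<j, \tag{1}$$

$$x_{jk}=f_{0j}^j+\sum_{i\ne j,k}f_{ij}^k \qquad j\ne k, \tag{2}$$

$$x_{jk}=f_{jk}^k+\sum_{i\ne j,k}f_{ji}^k \qquad j\ne k, \tag{3}$$

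$$\sum_i f_{0i}^i=1, \tag{4}$$

$$x_{ij}+x_{jk}+x_{ki}\le2 \qquad i,j,k\text{ distinct}, \tag{5}$$

$$\sum_{k\ne j}x_{jk}-\sum_{k\ne i,j}x_{ik}\le f_{ij}^j-nx_{ij}+n-1 \qquad i\ne j, \tag{6}$$

$$f_{ij}^j+x_{jk}-f_{ij}^k\le1 \qquad i,j,k\text{ distinct}. \tag{7}$$

A *path* is an ordering $\pi$ of $N$, written as a word with the depot omitted. Its incidence vector $\chi(\pi)$ is the 0–1 vector in which

- $x_{ij}=1$ if and only if $i$ precedes $j$;
- $f_{0i}^i=1$ if and only if $i$ is first;
- $f_{ij}^k=1$ if and only if $j$ immediately follows $i$, and $k$ equals $j$ or comes after $j$.

The feasible solutions are exactly these vectors. This is noted in [7], and we include the check for completeness.

Every $\chi(\pi)$ clearly satisfies (1)–(5) and (7). Constraint (6) is automatic if $x_{ij}=0$. If $x_{ij}=1$, it says that $f_{ij}^j\ge1-m$, where $m$ is the number of customers between $i$ and $j$, and this also holds.

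Conversely, in a feasible solution, $x$ describes an ordering $\pi$ by (1) and (5). By (6) and (7), every $f_{ij}^k$ that equals $1$ in $\chi(\pi)$ equals $1$ in the solution. The other variables $f_{ij}^k$ then vanish by (3), and (2) determines the variables $f_{0j}^j$. Hence

$$\mathcal{CR}=\operatorname{conv}\{\chi(\pi):\pi\text{ is a path}\}.$$

For an affine function $\Phi$ of the variables, we write $\Phi(\pi)$ for $\Phi(\chi(\pi))$.

## 3. Polyhedral investigations

We begin with the affine hull of $\mathcal{CR}$.

**Proposition 1** ([7, Proposition 1]). *For $n\ge3$, equations (1)–(4) form a minimal equation system for $\mathcal{CR}$, and*

$$\dim\mathcal{CR}=n(n-1)\left(n-\tfrac52\right)+n-1 .$$

**Proof.** The variable $f_{jk}^k$ occurs in only one of the equations, namely (3) for the pair $(j,k)$. Once equations (3) are set aside, each equation (2) has a variable $f_{ij}^k$ of its own, since $n\ge3$. The remaining equations, (1) and (4), have pairwise disjoint supports. So the $\frac52n(n-1)+1$ equations are linearly independent. Subtracting their number from the number of variables gives the stated value. It remains to show that they generate every equation valid for $\mathcal{CR}$.

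Let $\Phi$ be a linear function that is constant on all paths. By subtracting multiples of (3), we remove the variables $f_{jk}^k$ and may assume that

$$\Phi=\sum_{i\ne j}\alpha_{ij}x_{ij}+\sum_j\beta_jf_{0j}^j+\sum_{i,j,k\text{ distinct}}\delta_{ijk}f_{ij}^k .$$

We claim that $\delta_{ijk}$ does not depend on $i$. Fix $k$. Let $\Gamma$ be a directed Hamiltonian cycle on $N\setminus\{k\}$ (a 2-cycle when $n=3$), and put $L(\Gamma)=\sum_{(i,j)\in\Gamma}\delta_{ijk}$. Deleting an arc $(i,j)$ from $\Gamma$ leaves an ordering $\sigma$ of $N\setminus\{k\}$ that starts at $j$.

Compare the paths $\sigma k$ and $k\sigma$. The $\delta$-terms whose indices avoid $k$ are the same in both. The other $\delta$-terms add up to $L(\Gamma)-\delta_{ijk}$ in $\sigma k$, and to $\sum_{l\ne j,k}\delta_{kjl}$ in $k\sigma$. Therefore

$$0=\Phi(\sigma k)-\Phi(k\sigma)=L(\Gamma)-\delta_{ijk}+p_j, \tag{8}$$

where

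$$p_j=\sum_{l\ne k}(\alpha_{lk}-\alpha_{kl})+\beta_j-\beta_k-\sum_{l\ne j,k}\delta_{kjl}$$

depends on neither $i$ nor $\Gamma$. Summing (8) over the $n-1$ arcs of $\Gamma$ gives

$$(n-2)L(\Gamma)=-\sum_{j\ne k}p_j ,$$

so $L(\Gamma)$ does not depend on $\Gamma$. Every arc on $N\setminus\{k\}$ lies on some $\Gamma$, and the claim follows from (8).

By the claim, subtracting multiples of (2) removes all the $\delta$-terms. We are left with a function of the form $\sum\alpha'_{ij}x_{ij}+\sum\beta'_jf_{0j}^j$, still constant on all paths. Exchanging the last two customers of a path does not change the first, so $\alpha'_{ij}=\alpha'_{ji}$ for all $i\ne j$. Multiples of (1) therefore remove the $\alpha'$-terms. Finally, any customer can be first, so all $\beta'_j$ are equal, and what remains is a multiple of (4). $\square$

### 3.1. Facet-defining inequalities

**Proposition 2** ([7, Proposition 2]). *For $n\ge3$ and distinct customers $a,b,c$, the Family 1 inequality*

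$$f_{ab}^c\le f_{ab}^b$$

*defines a facet of $\mathcal{CR}$.*

The proof rests on one identity. Split the customers into four nonempty words $A,B,C,D$, called *blocks*. These can be concatenated in 24 orders. Two blocks are *opposite* in such an order if they occupy positions 1 and 4, or positions 2 and 3. For $X\in\{B,C,D\}$, let $\Pi_X$ be the set of the eight concatenations in which $A$ is opposite $X$.

**Lemma 1.** *The vector $\sum_{\pi\in\Pi_X}\chi(\pi)$ is the same for $X=B,C,D$.*

**Proof.** Suppose first that each block is a single customer. Pair $A$ with $X$, and pair the other two customers with each other. For any customer $j$, a path belongs to $\Pi_X$ exactly when $j$ is opposite its partner. We sum each coordinate over $\Pi_X$.

- Each customer is first twice, so $f_{0i}^i$ sums to $2$.
- The set $\Pi_X$ is closed under reversal, so $x_{ij}$ sums to $4$.
- For distinct $i,j,k$, with $l$ the fourth customer, $f_{ij}^k=1$ exactly on the paths $lijk$, $ijlk$ and $ijkl$. In these, $j$ is opposite $i$, $l$ and $k$, respectively. Exactly one of them lies in $\Pi_X$, so $f_{ij}^k$ sums to $1$.
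- By (3), $f_{jk}^k$ then sums to $4-2=2$.

None of these sums depends on $X$.

For general blocks, regard the order of the blocks as a path on four customers. It suffices to observe that each coordinate of the concatenation is either a constant or a fixed coordinate of that path. Let $I,J,K$ be the blocks containing $i,j,k$.

- The coordinate $x_{ij}$ is constant if $I=J$, and equals $x_{IJ}$ otherwise.
- The coordinate $f_{0i}^i$ equals $f_{0I}^I$ if $i$ begins $I$, and is $0$ otherwise.
- If $j$ immediately follows $i$ within a block, then $f_{ij}^j=1$ and $f_{ij}^k=x_{jk}$ for $k\ne j$. If $i$ ends $I$, $j$ begins $J$, and $I\ne J,K$, then $f_{ij}^k=f_{IJ}^K$. In all other cases $f_{ij}^k=0$. $\square$

**Proof of Proposition 2.** The function $g=f_{ab}^b-f_{ab}^c$ equals $1$ on the paths of the form $P\,c\,Q\,ab\,R$, where the words $P,Q,R$ may be empty. Call these paths *slack*. On all other paths $g=0$. Both kinds of path exist, so $g\ge0$ defines a nonempty proper face $F$.

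Let $\Phi$ be an affine function that vanishes on $F$. We show that $\Phi$ takes a single value $\lambda$ on the slack paths. This suffices: it gives $\Phi=\lambda g$ on $\mathcal{CR}$ for every such $\Phi$, so $F$ has codimension one in $\mathcal{CR}$.

Take any four blocks such that $A$ ends with $a$, $B$ begins with $b$, and $C$ contains $c$. Their only slack concatenations are $DCAB$, $CDAB$ and $CABD$, which lie in $\Pi_C$, $\Pi_D$ and $\Pi_B$, respectively. The three sets have equal size, so by Lemma 1 the function $\Phi$ has the same sum over each. Since $\Phi$ vanishes on the other 21 concatenations,

$$\Phi(DCAB)=\Phi(CDAB)=\Phi(CABD). \tag{9}$$

This also holds, trivially, when $D$ is empty.

Applying (9) with $D=P$, and then with $D=R$, gives

$$\Phi(P\,c\,Q\,ab\,R)=\Phi(c\,PQ\,ab\,R)=\Phi(c\,PQR\,ab).$$

So we need only compare the paths $c\,W\,ab$, where $W$ is an ordering of $N\setminus\{a,b,c\}$. If $W=U\,d\,V$ for a customer $d$, then (9) with $D=d$ gives

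$$\Phi(c\,U\,d\,V\,ab)=\Phi(d\,c\,UV\,ab).$$

The right-hand side does not depend on where $d$ is inserted in $UV$. Thus moving one customer within $W$ leaves $\Phi$ unchanged. Such moves connect all orderings $W$, so $\Phi$ is constant on the slack paths. $\square$

## 4. Conclusions and future work

For all $n\ge3$, the minimal equation system of $\mathcal{CR}$ follows from the comparison (8), and the Family 1 facets follow from the exchange rule (9). The two proofs are independent of each other. The second never examines the coefficients of $\Phi$, which is why it needs no case distinction on how their indices meet $\{a,b,c\}$.

Lemma 1 does not refer to any particular inequality. It would be interesting to know whether it also leads to short proofs for the families in Propositions 3–6 of [7].
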